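# With outliers, $\ell_1$-norm rank-one symmetric matrix factorization needs weight decay, and loses its nonzero spurious stationary points at an exact spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how outliers affect the landscape of $\ell_1$-norm rank-one symmetric matrix factorization, a question raised by Guan and So. Let any fraction below one half of the entries, chosen at random, be replaced by arbitrary values, and add weight decay of strength $\lambda$. For every incoherent ground truth and a wide range of $\lambda$, the only stationary points are the two ground truths and the origin if and only if $\lambda$ exceeds the second largest eigenvalue of the sign matrix of the data. The randomly initialized subgradient method then recovers the ground truth almost surely. The weight decay cannot be dropped. Without it, for a ground truth in $\{\pm1\}^n$, randomly signed outliers at any fixed rate in $(0,1/2)$ create $e^{(\gamma+o(1))n}$ sharp spurious local minima in the unit cube, where $\gamma=0.199\ldots$ does not depend on the rate. Exponentially many spurious local minima also occur in every fixed rank.

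## 1 Introduction

Fitting a factorization in the entrywise $\ell_1$-norm is a standard way to recover a low-rank matrix with grossly corrupted entries. In the rank-one symmetric case, the problem is

$$\min_{u\in\mathbb R^n}\ f_\lambda(u):=\frac12\|uu^{\mathsf T}-M\|_1+\frac\lambda2\|u\|^2, \tag{1}$$

where the symmetric matrix $M$ agrees with $u^\star u^{\star\mathsf T}$ outside an unknown set of outliers. The plain formulation has $\lambda=0$. The weight decay term is the factorized form of the nuclear norm in principal component pursuit [6].

For $\lambda=0$ and no outliers, Guan and So [14] showed that the stationary points are $\pm u^\star$ and the points of the polytope

$$\{u:\ |u_i|\le|u_i^\star|\ \text{for all }i,\ \ \operatorname{sgn}(u^\star)^{\mathsf T}u=0\}, \tag{2}$$

and that no point of (2) is second-order stationary. Their first open problem asks under which outlier conditions this benign landscape survives. We give an answer in two parts.

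The first part is an exact criterion (Theorem 3.2). Let $N:=\|u^\star\|_1/\|u^\star\|_\infty$, and let each entry be corrupted independently with probability $\rho<1/2$ by an adversarial value. With high probability, for all $C\log n\le\lambda\le cN$ and all resulting $M$ without zero entries,

$$\{u:\ 0\in\partial f_\lambda(u)\}=\{0,\pm u^\star\}\quad\Longleftrightarrow\quad\lambda>\lambda_2(\operatorname{sgn}M).$$

The origin is never second-order stationary in this range. So above the threshold, the corrupted $\ell_1$ problem has the same stationary points as the uncorrupted $\ell_2$ problem. The threshold can be computed from the data and ignores the magnitudes of the outliers. No constraint, extra column or lower bound on $|u_i^\star|$ is needed, and the rate $1/2$ is optimal.

The second part shows that some regularization is necessary (Theorem 4.1). Take the most favorable setting, in which the entries of $u^\star$ have nearly equal magnitudes and the outliers have random positions and signs. At every fixed rate $\rho\in(0,1/2)$, exponentially many local minima appear next to the polytope (2). They persist for $\lambda\le c\sqrt n$, while $\lambda_2(\operatorname{sgn}M)\sim2\sqrt{\rho(2-\rho)n}$. Thus $\sqrt n$ is the exact order of weight decay that removes spurious local minima in this setting.

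Section 1.1 discusses earlier work, and Section 2 collects notation and standard tools. Sections 3 and 4 prove the two main results. Section 5 applies them to the subgradient method, and Section 6 lists open questions.

### 1.1 Related works

The outlier-free landscape was studied in [14, 15, 16]. The closest global result with outliers is that of Fattahi and Sojoudi [9]. They allow missing entries, which we do not. However, they impose $u\ge0$, so the signs of $u^\star$ must be known, and their outlier tolerance deteriorates with $\max_i u_i^\star/\min_i u_i^\star$. The test direction in our proof of Theorem 3.2 is in the spirit of their descent directions. Ge, Jin and Zheng [12] obtain a benign landscape for a different formulation, with a squared loss, a sparse variable and explicit constraints. Gong, Lai and Ma [13] treat the $\ell_1$ loss with outliers in general rank, but only near the true factors. Cai, Lai and Li [5] prove almost sure convergence of the subgradient method without outliers, for steps of order $1/k$.

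Wang, Díaz and Jiang [21] show that robust phase retrieval in fixed dimension has sharp spurious local minima with limiting probability at least $0.136$. They conjecture similar behavior for other nonsmooth low-rank problems. Theorem 4.1 establishes it for (1), with probability tending to one.

Our spurious minima correspond to metastable states of a spin glass. The constant $\gamma$ is due to Tanaka and Edwards [20]. Addario-Berry et al. [1] proved that it governs the expected number of such states in the Sherrington–Kirkpatrick model. Second moment methods for these states were developed by Gamarnik and Li [11], Dandi, Gamarnik and Zdeborová [8], and Minzer, Sah and Sawhney [18]. We follow their overall strategy, including the use of log-concavity in [11, 18]. Their theorems do not suffice here: [8] allows $o(n)$ unstable coordinates, whereas we can afford only $o(\sqrt n)$, and [18] treats unbiased signs, which carry no signal. Both also rely on numerical verification. The inequality that we need is proved by hand in Lemma 4.5.

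## 2 Notation and preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. For a vector $x$, the vectors $x_\pm\ge0$ are its positive and negative parts, and $x(T):=\sum_{i\in T}x_i$. We set $\operatorname{Sign}(t)=\{\operatorname{sgn}t\}$ for $t\ne0$ and $\operatorname{Sign}(0)=[-1,1]$. The standard normal density and distribution function are $\phi$ and $\Phi$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ may change from line to line.

Throughout, $n\ge2$ and $u^\star\ne0$. The symmetric matrix $\Omega\in\{0,1\}^{n\times n}$ marks the outliers. If $\Omega_{ij}=0$, then $M_{ij}=u_i^\star u_j^\star$ and we call the entry *clean*. Fix $\xi\in\{\pm1\}^n$ with $\xi_iu_i^\star\ge0$. Define the sign matrix by $\Sigma_{ij}:=\operatorname{sgn}M_{ij}$, with the convention $\Sigma_{ij}:=\xi_i\xi_j$ if $M_{ij}=0$.

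Conjugation by $\operatorname{diag}(\xi)$ preserves the problem and the spectrum of $\Sigma$. We therefore assume in all proofs that

$$u^\star=a:=(|u_i^\star|)_i,\qquad\text{so that}\qquad\Sigma\ge\mathbf 1\mathbf 1^{\mathsf T}-2\Omega\ \text{ entrywise}.$$

With $Q:=\Sigma-\lambda I$, an entrywise check gives

$$f_\lambda(u)=\frac12\|M\|_1-\frac12u^{\mathsf T}Qu+\sum_{i,j}\big(\Sigma_{ij}u_iu_j-|M_{ij}|\big)_+. \tag{3}$$

In the **random-sign model** with rate $\rho$, the diagonal is clean, and each entry above it is corrupted independently with probability $\rho$. A corrupted entry has an independent fair sign and an arbitrary nonzero magnitude. Then

$$\Sigma=\theta\mathbf 1\mathbf 1^{\mathsf T}+\varsigma W+\rho I,\qquad\theta:=1-\rho,\qquad\varsigma:=\sqrt{\rho(2-\rho)}, \tag{4}$$

where $W$ is symmetric with zero diagonal, and its upper entries are i.i.d., bounded, centered and of unit variance.

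### 2.2 Generalized differentiation and other tools

The function $f_\lambda$ is weakly convex, so the usual subdifferentials coincide. The chain rule [19, Theorem 10.6] gives

$$\partial f_\lambda(u)=\{Su+\lambda u:\ S=S^{\mathsf T},\ S\in\operatorname{Sign}(uu^{\mathsf T}-M)\}.$$

A point $u$ is *stationary* if $0\in\partial f_\lambda(u)$. It is *second-order stationary* if, in addition, for every $w$,

$$\liminf_{t\searrow0,\ w'\to w}\frac{f_\lambda(u+tw')-f_\lambda(u)}{t^2/2}\ge0.$$

A local minimizer $u$ is *sharp* if $f_\lambda(v)\ge f_\lambda(u)+c\|v-u\|$ for $v$ near $u$. *Spurious* means not globally optimal.

Besides elementary probability inequalities, we use the following results.

* **Mountain pass theorem** [7]. Let $f$ be locally Lipschitz and coercive. Suppose that $\min_{\|x-x_0\|=r}f(x)>\max\{f(x_0),f(x_1)\}$ for some $0<r<\|x_1-x_0\|$. Then the infimum, over paths from $x_0$ to $x_1$, of the maximum of $f$ on the path is the value of $f$ at a Clarke stationary point.
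* **Prékopa's theorem** [22]. Marginals of log-concave functions are log-concave.
* **Anderson's inequality** [23]. If $H$ is even and log-concave, and $Y,Y'$ are centered Gaussian vectors with $\operatorname{Cov}Y'\succeq\operatorname{Cov}Y$, then $\mathbf EH(Y')\le\mathbf EH(Y)$.
* **Wigner matrices** [2, Section 2.1]. For a matrix $W$ with the properties listed after (4), each of $\|W\|$, $\lambda_1(W)$ and $\lambda_2(W)$ is $(2+o(1))\sqrt n$ w.h.p.

## 3 Landscape with weight decay

### 3.1 An exact criterion for the set of stationary points

We begin with a deterministic condition on the positions of the outliers. Let

$$\Delta_\lambda:=\{y\ge0:\ \|y\|_1\le1,\ \|y\|_\infty\le1/\lambda\}.$$

**Assumption 3.1.** For some $\delta\in(0,1/2]$ and $\eta:=\delta^2/100$:

* (A1) $0<\lambda\le\eta N$;
* (A2) $(\Omega a)_i\le(\frac12-\delta)\|a\|_1$ for every $i$;
* (A3) $y^{\mathsf T}\Omega z\le(\frac12-\delta)\|y\|_1\|z\|_1+\eta$ for all $y,z\in\Delta_\lambda$.

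Conditions (A2) and (A3) say that outliers are a minority in each row and in each submatrix with sides at least $\lambda$. Condition (A1) is necessary up to the constant, since stationarity of $a$ forces $\lambda\|a\|_\infty\le\|a\|_1$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let the outlier values be arbitrary.*

1. *If $\lambda>\lambda_2(\Sigma)$, then the stationary points of $f_\lambda$ are exactly $0$ and $\pm u^\star$. The points $\pm u^\star$ are the global minimizers and the only second-order stationary points.*
2. *If $\lambda\le\lambda_2(\Sigma)$ and $M$ has no zero entry, then $f_\lambda$ has a stationary point outside $\{0,\pm u^\star\}$.*

The spectrum enters through the following lemma, which holds for every symmetric $M$. Its second half is a nodal domain argument of Courant–Fiedler type [10].

**Lemma 3.3.** *Every stationary point $u$ satisfies $u_i(Qu)_i\ge0$ for all $i$. If moreover $\lambda>\lambda_2(\Sigma)$ and $u_+,u_-\ne0$, then $u_+^{\mathsf T}\Sigma u_-<0$.*

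*Proof.* Let $Su+\lambda u=0$. The numbers $S_{ij}$ and $-\Sigma_{ij}$ are subgradients of $|\cdot-M_{ij}|$ at $u_iu_j$ and at $0$, respectively. By monotonicity, $(S_{ij}+\Sigma_{ij})u_iu_j\ge0$. Summing over $j$ proves the first claim.

Put $b:=u_+^{\mathsf T}Qu_-=u_+^{\mathsf T}\Sigma u_-$. Summing the first claim over the positive coordinates, and then over the negative ones, gives $u_+^{\mathsf T}Qu_+\ge b$ and $u_-^{\mathsf T}Qu_-\ge b$. If $b\ge0$, then $Q$ is positive semidefinite on the plane spanned by $u_+$ and $u_-$. This contradicts $\lambda_2(Q)<0$. ∎

*Proof of Theorem 3.2.* For $t\in[0,1]$, conditions (A1) and (A2) give

$$f_\lambda(ta)-f_\lambda(0)\le-\frac{t^2}2\big(\|a\|_1^2-2a^{\mathsf T}\Omega a-\lambda\|a\|^2\big)\le-\frac{\delta t^2}2\|a\|_1^2. \tag{5}$$

Hence the origin, which is always stationary, is neither second-order stationary nor a minimizer. Since $f_\lambda$ is even and coercive, part 1 follows once we show that every nonzero stationary point $u$ equals $\pm a$.

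Let $\ell:=\|u\|_1$ and $\pi:=u/\ell$. Then $S\pi+\lambda\pi=0$ for a symmetric $S\in\operatorname{Sign}(uu^{\mathsf T}-M)$. In particular $\|\pi\|_\infty\le1/\lambda$, so all restrictions of $\pi_+$ and $\pi_-$ to index sets lie in $\Delta_\lambda$. Replacing $u$ by $-u$ if necessary, assume that $\nu:=\|\pi_-\|_1\le1/2$.

*Step 1: the negative part is small.* If $\nu>0$, then Lemma 3.3 and (A3) give

$$0>\pi_+^{\mathsf T}\Sigma\pi_-\ge2\delta\nu(1-\nu)-2\eta.$$

In all cases, therefore, $\nu\le2\eta/\delta=\delta/50$.

*Step 2: most of the mass lies in a band around $a$.* Put $\tau:=\min\{1,2\ell/\|a\|_1\}$ and partition the indices into

$$J_>:=\{i:u_i>a_i/\tau\},\qquad J_<:=\{i:u_i<\tau a_i\},\qquad J_=:=[n]\setminus(J_>\cup J_<).$$

Let $p_>,p_<,p_=$ be the restrictions of $\pi_+$ to these sets, with $\ell_1$-norms $m_>,m_<,m_=$. For a clean entry $(i,j)$ with $u_j>0$, comparing $u_iu_j$ with $a_ia_j$ shows that

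$$S_{ij}=1\ \text{ if }i\in J_>,\ j\notin J_<;\qquad S_{ij}=-1\ \text{ if }i\in J_<,\ j\notin J_>. \tag{6}$$

By the choice of $\tau$ and (A1),

$$\lambda\pi_i\le\lambda\tau a_i/\ell\le2\eta\qquad\text{for }i\in J_<. \tag{7}$$

Multiply $S\pi+\lambda\pi=0$ by $(p_>-p_<)^{\mathsf T}$. The terms coupling $p_>$ and $p_<$ cancel by symmetry. With $m:=m_>+m_<$, we obtain from (6), (7) and (A3) that

$$\begin{aligned}0&=p_>^{\mathsf T}S(p_>+p_=)-p_<^{\mathsf T}S(p_<+p_=)-(p_>-p_<)^{\mathsf T}S\pi_-+\lambda\|p_>\|^2-\lambda\|p_<\|^2\\&\ge2\delta\,(m_>^2+m_<^2+m\,m_=)-4\eta-m\nu-2\eta m\\&\ge m\big(\delta(1-\nu)-\nu-2\eta\big)-4\eta\ \ge\ 0.9\,\delta m-4\eta.\end{aligned}$$

Thus $m\le\delta/20$, and $m_==1-m-\nu\ge1-\delta/10$.

*Step 3: a row outside the band must contain many outliers.* For $i\in J_<$, equations (6) and (7) give

$$0=(S\pi)_i+\lambda\pi_i\le-m_=+2(\Omega p_=)_i+(1-m_=)+2\eta.$$

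For $i\in J_>$, we similarly have $0\ge m_=-2(\Omega p_=)_i-(1-m_=)$. In both cases,

$$(\Omega p_=)_i\ge m_=-\tfrac12-\eta\ge\tfrac12-\tfrac\delta5\qquad\text{for }i\in J_>\cup J_<. \tag{8}$$

*Step 4: there is no such row.* If $|J_<|\ge\lambda$, then the uniform distribution on $J_<$ belongs to $\Delta_\lambda$, and averaging (8) over $J_<$ contradicts (A3). Therefore $a(J_<)\le\lambda\|a\|_\infty\le\eta\|a\|_1$, and so

$$\ell\ge\tau(1-\eta)\|a\|_1.$$

This rules out $\tau=2\ell/\|a\|_1$. Hence $\tau=1$ and $u=a$ on $J_=$. Now (A2) gives, for all $i$,

$$(\Omega p_=)_i\le\frac{(\Omega a)_i}{\ell}\le\frac{1/2-\delta}{1-\eta}<\frac12-\frac\delta5.$$

By (8), the sets $J_>$ and $J_<$ are empty. Thus $u=a$, which proves part 1.

For part 2, equation (3) shows that $f_\lambda(u)=f_\lambda(0)-\frac12u^{\mathsf T}Qu$ near the origin. If $\lambda=\lambda_2(\Sigma)$, then all small vectors in $\ker Q$ are stationary.

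Let $\lambda<\lambda_2(\Sigma)$, and suppose that all stationary points lie in $\{0,\pm a\}$. Then $\pm a$ are the only global minimizers. The cone $\{v:v^{\mathsf T}Qv>0\}$ contains $\pm a$ by (5). It is path-connected because $Q$ has at least two positive eigenvalues. Join $a$ to $-a$ inside this cone, scale the path into a small neighborhood of the origin, and connect its ends to $\pm a$ by segments. By (5), $f_\lambda<f_\lambda(0)$ on the resulting path. The mountain pass theorem now yields a stationary point with value strictly between $f_\lambda(a)$ and $f_\lambda(0)$, a contradiction. ∎

### 3.2 Adversarial and random outliers

We next verify Assumption 3.1 in the standard models.

**Corollary 3.4.**

1. *Suppose that each row contains at most $d\ge1$ outliers, with arbitrary positions and values. If $1600d\le\lambda\le N/1600$, then the conclusion of Theorem 3.2(1) holds.*
2. *Let the $\Omega_{ij}$, $i\le j$, be independent with means at most $\rho<1/2$. There are $c,C>0$, depending only on $\rho$, such that with probability at least $1-1/n$, Assumption 3.1 holds for all $\lambda\in[C\log n,\,cN]$.*
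3. *In the random-sign model with fixed $\rho\in(0,1/2)$, w.h.p. $\lambda_2(\Sigma)=(2+o(1))\sqrt{\rho(2-\rho)n}$.*

*Proof.* For part 1, take $\delta=1/4$, so that $\eta=1/1600$. Then $(\Omega a)_i\le d\|a\|_1/N$ and $y^{\mathsf T}\Omega z\le d/\lambda\le\eta$ on $\Delta_\lambda$. Also, $\lambda_2(\Sigma)\le\|\Sigma-\mathbf 1\mathbf 1^{\mathsf T}\|\le2d<\lambda$.

For part 2, take $\delta=(1-2\rho)/4$ and $k=\lceil3\eta^{-2}\log(n+1)\rceil$, and let $k\le\lambda\le\eta N$. By Hoeffding's inequality, (A2) fails with probability at most $ne^{-2\delta^2N}$. The set $\Delta_k\supseteq\Delta_\lambda$ is the convex hull of the vectors $\mathbf 1_T/k$ with $|T|\le k$. By bilinearity, it suffices to check (A3) for pairs of these vectors. Each pair fails with probability at most $e^{-\eta^2k^2}$, and there are at most $(n+1)^{2k}$ pairs. The total failure probability is at most $1/n$.

For part 3, (4) and eigenvalue interlacing give $\varsigma\lambda_2(W)\le\lambda_2(\Sigma)-\rho\le\varsigma\lambda_1(W)$. ∎

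The threshold in part 3 lies in the range of part 2 whenever $N/\sqrt n\to\infty$. This includes a standard Gaussian $u^\star$, for which $N\asymp n/\sqrt{\log n}$. The bound $\rho<1/2$ in part 2 is optimal: at $\rho=1/2$, the outliers can be the entries of a second rank-one matrix, and the two matrices are then indistinguishable.

## 4 Landscape with little or no weight decay

Define

$$\gamma:=\log2+\max_t\Big\{\log\Phi(t)-\frac{t^2}2\Big\}=0.199\ldots$$

The maximizer $t_0$ is the solution of $\phi(t_0)=t_0\Phi(t_0)$.

**Theorem 4.1.** *Fix $\rho\in(0,1/2)$ and $\epsilon>0$. Consider the random-sign model with $|M_{ij}|\ge|u_i^\star u_j^\star|$ for all $i,j$. There is $\zeta>0$ such that the following statements hold w.h.p.*

1. *If $\max_i|u_i^\star|\le(1+\zeta)\min_i|u_i^\star|$ and $0\le\lambda\le\zeta\sqrt n$, then $f_\lambda$ has at least $e^{(\gamma-\epsilon)n}$ local minimizers $u$ with $|u_i|\le|u_i^\star|$ for all $i$ and*
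$$f_\lambda(u)-f_\lambda(u^\star)=\Big(\frac{1-\rho}2+o(1)\Big)\|u^\star\|_1^2.$$
*If $\lambda=0$, these minimizers are sharp and satisfy $|u_i|=|u_i^\star|$ for all $i$.*
2. *If $u^\star\in\{\pm1\}^n$, then $f_0$ has at most $e^{(\gamma+\epsilon)n}$ local minimizers in $[-1,1]^n$.*

The outliers may be mere sign flips. For $\lambda=0$, the spurious minima have the same coordinate magnitudes as $u^\star$, so no incoherence constraint can exclude them.

By scaling, we assume that $\|a\|^2=n$. Taking $\zeta\le1$, we have $1/2\le a_i\le2$.

### 4.1 A sufficient condition for local minimality

On the box $|u_i|\le a_i$, the last sum in (3) vanishes. The next lemma shows that this sum acts as an exact penalty for leaving the box.

**Lemma 4.2.** *Consider instances with $n\to\infty$, $\lambda\ge0$, $c\le a_i\le C$, $|M_{ij}|\ge a_ia_j$ and a clean diagonal. Suppose that, for a fixed $\rho\in[0,1/2)$,*

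$$\max_i(\Omega a)_i\le(\rho+o(1))\|a\|_1,\qquad\|\Omega-\rho\mathbf 1\mathbf 1^{\mathsf T}\|=o(n).$$

*Let $\sigma\in\{\pm1\}^n$ and $|J|=o(n)$, and let $u$ maximize $v^{\mathsf T}Qv$ over the face*

$$\{v:\ v_i=\sigma_ia_i\text{ for }i\notin J,\ \ |v_i|\le a_i\text{ for }i\in J\}.$$

*Put $F_i:=u_i(Qu)_i$. Suppose that $\mathbf 1^{\mathsf T}u=o(n)$ and that, for some $0<F_*=o(n)$,*

$$\min_{i\notin J}F_i\ge F_*,\qquad\|F\|\le CF_*\sqrt n.$$

*Then, for large $n$, $u$ is a local minimizer of $f_\lambda$. If $\lambda=0$, it is sharp and $|u_i|=a_i$ for all $i$.*

*Proof.* Let $v$ be close to $u$, and let $\hat v$ be its projection onto the face. Put $K:=J^c\cup\{i\in J:|v_i|>a_i\}$. Outside $K$, we have $v=\hat v$. For $i\in K$, we have $\hat v_i=u_i=\pm a_i$, and we write $v_i=(1+w_i)u_i$. Note that $w_i>0$ on $K\cap J$.

Split $K$ into $P_+$ and $P_-$ according to the sign of $u_i$. In the last sum of (3), keep only the clean pairs within $P_+$ or within $P_-$. For fixed $n$ and $v\to u$, this gives

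$$f_\lambda(v)-f_\lambda(u)\ge\tfrac12\big(u^{\mathsf T}Qu-\hat v^{\mathsf T}Q\hat v\big)+\Lambda_{P_+}(w)+\Lambda_{P_-}(w)-O(\|w\|\,\|v-u\|), \tag{9}$$

where

$$\Lambda_P(w):=-\sum_{i\in P}F_iw_i+\sum_{i,j\in P}(1-\Omega_{ij})a_ia_j(w_i+w_j)_+.$$

The first term on the right of (9) is nonnegative. It remains to bound $\Lambda_P(w)$ below by a positive multiple of $\max_{i\in P}|w_i|$.

Let $w_i^t:=\operatorname{sgn}(w_i)\mathbf 1[|w_i|>t]$. The numbers $w_i^t+w_j^t$ and $w_i+w_j$ never have opposite signs, and the first vanishes if the second does. Hence $\Lambda_P(w)=\int_0^\infty\Lambda_P(w^t)\,dt$. So it suffices to prove $\Lambda_P(w)>0$ for the finitely many nonzero $w\in\{0,\pm1\}^P$ that are nonnegative on $J$. For such $w$, let $T_\pm:=\{i:w_i=\pm1\}$. Then $T_-\cap J=\varnothing$ and

$$\Lambda_P(w)=F(T_-)-F(T_+)+2e(T_+,P\setminus T_-),\qquad e(A,B):=\sum_{i\in A,\,j\in B}(1-\Omega_{ij})a_ia_j.$$

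By symmetry, take $P=P_+$. The hypotheses give $2a(P)=\|a\|_1+o(n)$. There are two cases.

* Suppose that $2a(T_-)\le(\frac12-\rho)\|a\|_1$. For $i\in P$, we have $F_i/a_i\le|\mathbf 1^{\mathsf T}u|+2\sum_{j\notin P}\Omega_{ij}a_j$. Hence
$$\frac{2e(\{i\},P\setminus T_-)-F_i}{a_i}\ge2a(P)-2a(T_-)-2(\Omega a)_i-o(n)\ge\big(\tfrac12-\rho-o(1)\big)\|a\|_1>0.$$
Since also $F_i>0$ on $T_-$, we get $\Lambda_P(w)>0$.
* Otherwise, $F(T_-)\ge cnF_*$, while $F(T_+)\le CF_*\sqrt{n|T_+|}$. So $\Lambda_P(w)>0$ unless $|T_+|\ge c'n$. In that case, $e(T_+,T_+)\ge(1-\rho)a(T_+)^2-o(n^2)$ exceeds $F(T_+)=o(n^2)$, and again $\Lambda_P(w)>0$.

This proves local minimality. If $\lambda=0$, then $Q_{ii}=1$, so $v^{\mathsf T}Qv$ is strictly convex in each coordinate. The maximizer $u$ therefore has $|u_i|=a_i$ and $F_i>0$ for $i\in J$ as well. The first term in (9) then grows linearly in $\|\hat v-u\|$, which gives sharpness. ∎

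The lemma already shows that a fraction $O(1/n)$ of well-placed outliers can destroy the benign landscape.

**Example 4.3.** Fix an integer $d$. Let $0<a_1\le\dots\le a_n\le da_1$, where $2d$ divides $n$. Divide the indices into consecutive blocks of size $2d$. Flip the sign of $a_ia_j$ whenever $i$ and $j$ lie in the same block and have opposite parity. Choose one sign $s_b$ per block, and put $u_i=s_b(-1)^ia_i$ on block $b$. Then $|\mathbf 1^{\mathsf T}u|\le a_n$, so $a_n\le F_i/a_i\le(2d+1)a_n$ when $\lambda=0$. Apply Lemma 4.2 with $\rho=0$ and $J=\varnothing$. For large $n$, these $d$ outliers per row create $2^{n/(2d)}$ sharp spurious local minima of $f_0$.

### 4.2 A comparison with Gaussian matrices

For random outliers, we count sign vectors to which Lemma 4.2 applies. For a symmetric matrix $X$, define

$$X^\sigma:=(\sigma_i\sigma_jX_{ij}),\qquad z(X):=Xa/\sqrt n.$$

By (4), the vector $u=(\sigma_ia_i)_i$ satisfies

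$$\sigma_i(\Sigma u)_i=\varsigma\sqrt n\,z_i(W^\sigma)+\theta\sigma_i\,a^{\mathsf T}\sigma+\rho a_i. \tag{10}$$

Fix a small $h>0$, and put

$$L:=\log^2n,\qquad\psi(z):=\frac1{1+e^{-L(z-2h)}},\qquad\Psi(X):=\prod_i\psi(z_i(X)).$$

Let $\tilde\Psi$ be the same product with $\psi+n^{-2}$ in place of $\psi$. The function $\psi$ is log-concave, and $|\psi^{(j)}|\le CL^j\psi$ for $j\le6$.

Let $G$ be symmetric with zero diagonal and independent standard normal upper entries. Lindeberg's replacement method compares $W$ with $G$ at a cost $e^{CL^3\sqrt n}$, which is too large for our lower bound. Averaging over $\sigma$ cancels the third moments and reduces the cost to $e^{CL^6}$.

**Lemma 4.4.** *Let $H>0$ be a smooth function of $(X_{ij})_{i<j}$. Suppose that its partial derivatives of each order $j\le6$ are bounded in absolute value by $C(L/\sqrt n)^jH$. Then:*

1. *$\mathbf EH(W^\sigma)=e^{O(L^3\sqrt n)}\,\mathbf EH(G)$ for every $\sigma$;*
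2. *$2^{-n}\sum_{\sigma\in B}\mathbf EH(W^\sigma)=e^{O(L^6)}\,\mathbf EH(G)$ for every $B\subseteq\{\pm1\}^n$ with $|B|\ge2^n/(n+1)$.*

*Proof.* Put $\kappa:=L/\sqrt n$. Let $\mu_\pm$ be the law of $\pm W_{12}$ and $\mu_0$ the standard normal law. For a pair $e=\{i,j\}$, let $D_e^\pm$ denote integration in $X_e$ against $\mu_\pm-\mu_0$.

The operators $D_e^\pm$ annihilate polynomials of degree at most two, and $D_e^++D_e^-$ annihilates those of degree at most three. Moving one coordinate by $x$ changes $H$ by a factor of at most $e^{C\kappa|x|}$. Let $\mathcal P$ denote integration against any product of mixtures of $\mu_0,\mu_+,\mu_-$. Taylor's theorem gives, for $e\ne e'$ and any signs,

$$|\mathcal PD_e^\pm H|\le C\kappa^3\mathcal PH,\qquad|\mathcal P(D_e^++D_e^-)H|\le C\kappa^4\mathcal PH,\qquad|\mathcal PD_e^\pm D_{e'}^\pm H|\le C\kappa^6\mathcal PH. \tag{11}$$

Write $\sigma_e=\sigma_i\sigma_j$, and let $\mathcal P_{t,\sigma}$ have marginals $(1-t)\mu_0+t\mu_{\sigma_e}$. Put $b_e^\pm(t,\sigma):=\mathcal P_{t,\sigma}D_e^\pm H/\mathcal P_{t,\sigma}H$. Differentiating in $t$ shows that

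$$R(\sigma):=\log\frac{\mathbf EH(W^\sigma)}{\mathbf EH(G)}=\int_0^1\sum_eb_e^{\sigma_e}(t,\sigma)\,dt.$$

By (11), $|R|\le Cn^2\kappa^3$, which is part 1.

Let $\sigma'$ be $\sigma$ with one coordinate flipped. This changes $n-1$ marginals. Changing them one at a time and using (11), we get

$$|R(\sigma')-R(\sigma)|\le Cn\kappa^3,\qquad|b_e^\pm(t,\sigma')-b_e^\pm(t,\sigma)|\le Cn\kappa^6.$$

If the flipped coordinate belongs to $e$, then $\sigma'_e=-\sigma_e$, and hence

$$b_e^{\sigma_e}(t,\sigma)+b_e^{\sigma'_e}(t,\sigma')=b_e^+(t,\sigma)+b_e^-(t,\sigma)+O(n\kappa^6)=O(\kappa^4+n\kappa^6).$$

So for uniformly random $\sigma$, the mean of $R$ is $O(n^2\kappa^4+n^3\kappa^6)=O(L^6)$. By the bounded differences inequality, $R$ is sub-Gaussian with variance parameter $O(n^3\kappa^6)=O(L^6)$. This bounds the average of $e^R$ by $e^{CL^6}$. It also shows that $R\ge-CL^6$ outside a fraction $1/(2n+2)$ of all $\sigma$, and therefore on half of $B$. Part 2 follows. ∎

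### 4.3 The first two Gaussian moments

Let $g,g'$ be standard normals with correlation $q$, and let $\Phi_2(y;q):=\mathbf P(g\le y,\,g'\le y)$. For $q\in[-1,1]$, define

$$k(q):=\log\frac{\Phi_2(t_0;q)}{\Phi(t_0)^2},\qquad r(q):=\frac12\,\partial_y\log\Phi_2(t_0;q),\qquad I(q):=\sum_\pm\frac{1\pm q}2\log(1\pm q),$$

$$\Xi_0(q):=\sum_\pm\Big[\frac{1\pm q}2k(\pm q)+\frac12\big((1\pm q)r(\pm q)-t_0\big)^2\Big].$$

The function $\Xi_0$ will bound the correlation gain of two sign vectors with overlap $q$, and $I$ is the entropy cost of that overlap.

**Lemma 4.5.** *We have $\Xi_0(q)\le0.994\,I(q)$ for all $q\in[-1,1]$.*

*Proof.* By symmetry and continuity, assume $0\le q<1$. The values $\phi(0.5)>0.352$, $\phi(0.51)<0.351$, $0.6914<\Phi(0.5)<0.692$ and $\Phi(0.51)>0.694$ show that $0.5<t_0<0.51$. Thus

$$b:=t_0^2\in(0.25,\,0.2601),\qquad v:=1/\Phi(t_0)-1<0.447.$$

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Mehler's expansion gives

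$$K(q):=e^{k(q)}-1=\sum_{j\ge1}c_jq^j,\qquad c_j=\frac{b\,\mathrm{He}_{j-1}(t_0)^2}{j!}\ge0.$$

Here $c_1=b$, $c_1+c_2=b+b^2/2<0.294$ and $\sum_jc_j=K(1)=v$. Since $k\le K$,

$$\sum_\pm\frac{1\pm q}2k(\pm q)\le(c_1+c_2)q^2+(v-c_1-c_2)q^4\le0.294q^2+0.153q^4. \tag{12}$$

Next, put $\omega:=\sqrt{(1-q)/(1+q)}$, so that $1-q\le\omega\le1/(1+q)\le1-q/2$. Differentiating $\Phi_2$ gives

$$R_\pm:=\frac{(1\pm q)r(\pm q)}{t_0}=\frac{1\pm q}{1+K(\pm q)}\cdot\frac{\Phi(\omega^{\pm1}t_0)}{\Phi(t_0)}.$$

Concavity of $\Phi$ on $[0,\infty)$ and $\Phi(0)=1/2$ imply

$$1-\frac q2\le\frac{\Phi(\omega t_0)}{\Phi(t_0)}\le1-b(1-\omega)\le1-\frac{bq}{1+q},\qquad1\le\frac{\Phi(t_0/\omega)}{\Phi(t_0)}\le\frac1\omega.$$

The series gives $bq\le K(q)\le q$. Since $\Phi_2$ increases with the correlation, we also have $\omega\le1-vq\le1+K(-q)\le1$. Consequently,

$$1-\frac q2\le R_+\le\frac{1+(1-b)q}{1+bq}\le1+\frac q2,\qquad1-q\le R_-\le\frac{1-q}{\omega^2}=1+q.$$

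The squared terms in $\Xi_0$ therefore total at most $\frac58bq^2\le0.163q^2$. Finally, $I(q)=\sum_{j\ge1}q^{2j}/(2j(2j-1))\le q^2$. Using the first three terms of this series and (12),

$$I(q)-\Xi_0(q)\ge q^2\big(0.043-0.0697q^2+0.0333q^4\big)\ge0.006q^2\ge0.006\,I(q).$$

The middle inequality holds because the polynomial in parentheses decreases on $[0,1]$. ∎

Now define

$$P(y):=\mathbf E\psi(y+g),\qquad P(y;q):=\mathbf E[\psi(y+g)\psi(y+g')],\qquad\Gamma:=\max_t\Big\{\frac1n\sum_i\log P(a_it)-\frac{t^2}2\Big\}.$$

Both $P(y)$ and $P(y;q)$ are log-concave in $y$ by Prékopa's theorem. As $h,\zeta\to0$ and $n\to\infty$, we have $\Gamma\to\gamma-\log2$, and the maximizer $t$ tends to $t_0$.

**Lemma 4.6.** *If $h$ and $\zeta$ are small enough, then for large $n$,*

$$\mathbf E\Psi(G)=e^{n\Gamma+O(L^2)},\qquad\mathbf E\tilde\Psi(G)=e^{n\Gamma+O(L^2)},\qquad2^{-n}\sum_{\tau\in\{\pm1\}^n}\mathbf E[\Psi(G)\Psi(G^\tau)]\le e^{2n\Gamma+O(L^2)}.$$

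*Proof.* Give $G$ independent $\mathcal N(0,2)$ diagonal entries. By Taylor's theorem, each entry changes the expectations by a factor $1+O(L^2/n)$, so the total cost is $e^{O(L^2)}$. Below, $y,y_0,y_+,y_-$ are independent $\mathcal N(0,1/n)$ variables. We use the identity

$$\mathbf Ee^{ns(y-t)}=e^{n((s-t)^2-t^2)/2}. \tag{13}$$

*First moments.* The vector $z(G)$ has the law of $(g_i+a_iy)_i$, with independent standard normals $g_i$. Hence $\mathbf E\Psi(G)=\mathbf E\prod_iP(a_iy)$. Bounding each $\log P(a_iy)$ by its tangent at $y=t$ and using (13) gives the upper bound $e^{n\Gamma}$. Restricting to $|y-t|\le1/(nL)$ gives the lower bound.

For $\tilde\Psi$, replace $P$ by $P+n^{-2}$. On $\{y\ge-2\}$, this changes the product by a bounded factor. The complement has probability at most $e^{-2n}\le e^{n\Gamma}$.

*Reduction of the second moment.* Fix $\tau$, and let $q:=\frac1n\sum_ia_i^2\tau_i$. Write $z_i(G)=X_i+Y_i$, where $X_i$ collects the terms $G_{ij}a_j/\sqrt n$ with $\tau_j=\tau_i$. Then $z_i(G^\tau)=X_i-Y_i$, the vectors $X$ and $Y$ are independent, and

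$$X\overset d=\Big(\sqrt{\tfrac{1+\tau_iq}2}\,g_i+a_iy_{\tau_i}\Big)_i,\qquad\operatorname{Cov}(Y_i,Y_j)=\tfrac{1-\tau_iq}2\,\mathbf 1[i=j]+\tfrac{a_ia_j}n\,\mathbf 1[\tau_i\ne\tau_j].$$

Given $X$, the function $H(Y):=\prod_i\psi(X_i+Y_i)\psi(X_i-Y_i)$ is even and log-concave. Put $Y_i':=Y_i+\tau_ia_iy_0$. Restricting to $|y_0|\le1/(nL)$ shows that $\mathbf EH(Y)\le C\sqrt nL\,\mathbf EH(Y')$. Moreover, $\operatorname{Cov}Y'$ dominates the diagonal part of $\operatorname{Cov}Y$. By Anderson's inequality,

$$\mathbf E[\Psi(G)\Psi(G^\tau)]\le C\sqrt nL\ \mathbf E\prod_iP(a_iy_{\tau_i};\tau_iq).$$

Define

$$k_i(q):=\log\frac{P(a_it;q)}{P(a_it)^2},\qquad r_i(q):=\frac{a_i}2\,\partial_y\log P(a_it;q).$$

Then $k_i(0)=0$ and $\frac1n\sum_ir_i(0)=t$. Taking tangents at $y_\pm=t$ and using (13), we bound the last expectation by $e^{2n\Gamma+n\Xi(\tau)}$, where

$$\Xi(\tau):=\frac1n\sum_ik_i(\tau_iq)+\frac12\sum_\pm\Big(\frac1n\sum_i(1\pm\tau_i)r_i(\pm q)-t\Big)^2.$$

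*Comparison with $\Xi_0$.* As $h\to0$ and $n\to\infty$, $P(y;q)$ converges to $\Phi_2(y;q)$ uniformly for $y$ near $t_0$ and $|q|\le1$. By concavity in $y$, the first $y$-derivatives of the logarithms converge uniformly too. For $|q|\le1/2$, all derivatives converge, as one sees by differentiating the Gaussian density.

Given a small $\chi>0$, we may therefore assume that $|a_i^2-1|\le\chi$ and $|t-t_0|\le\chi$, and that $k_i-k$ and $r_i-r$ have norm at most $\chi$ in both $C[-1,1]$ and $C^2[-\frac12,\frac12]$. Define four vectors in $[-1,1]^n$ by

$$v^0_i=1,\qquad v^1_i=\frac{a_i^2-1}\chi,\qquad v^2_i=\frac{k_i'(0)-k'(0)}\chi,\qquad v^3_i=\frac{r_i(0)-t_0}\chi.$$

Put $\bar q:=\mathbf 1^{\mathsf T}\tau/n$ and $m:=\max_j|\tau^{\mathsf T}v^j|/n$. Then $|\bar q|\le m$ and $|q-\bar q|\le\chi m$. We claim that, if $\chi$ is small enough,

$$\Xi(\tau)\le\Xi_0(\bar q)+0.001\,m^2. \tag{14}$$

For $|\bar q|\ge1/4$, this follows from uniform continuity. For $|\bar q|<1/4$, Taylor expansion at zero gives

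$$\frac1n\sum_ik_i(\tau_iq)=\sum_\pm\frac{1\pm\bar q}2k(\pm q)+O(\chi m^2)=\sum_\pm\frac{1\pm\bar q}2k(\pm\bar q)+O(\chi m^2).$$

The second equality holds because the $q$-derivative of the middle sum is $O(m)$. Using $r(0)=t_0$ and $\frac\chi n\sum_iv_i^3=t-t_0$, we also get

$$\frac1n\sum_i(1\pm\tau_i)r_i(\pm q)-t=(1\pm\bar q)r(\pm\bar q)-t_0+O(\chi m),$$

and the right side is $O(m)$. These two estimates prove (14).

For uniformly random $\tau$, each value $x$ of $\bar q$ has probability at most $e^{-nI(x)}$, so $\mathbf Ee^{nI(\bar q)}\le n+1$. Each $\tau^{\mathsf T}v^j$ is sub-Gaussian with variance parameter $n$, so $\mathbf Ee^{nm^2/4}\le4\sqrt2$. Lemma 4.5, (14) and Hölder's inequality give

$$\mathbf Ee^{n\Xi(\tau)}\le(n+1)^{0.994}\,(4\sqrt2)^{0.006},$$

which completes the proof. ∎

### 4.4 Assembling the proof

The moment bounds will yield an event of probability only $e^{-CL^6}$. We amplify it with the sequential coupling of Marton [17].

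**Lemma 4.7.** *Let $\mathcal E$ be a set of sign matrices with $\mathbf P(\Sigma\in\mathcal E)\ge e^{-K}$, where $K\ge1$. Then $\Sigma$ can be coupled with a random $\Sigma'\in\mathcal E$ so that the numbers $d_i:=|\{j:\Sigma_{ij}\ne\Sigma'_{ij}\}|$ satisfy $\mathbf E\sum_id_i^2\le4nK$.*

*Proof.* Let $\Sigma'$ have the law of $\Sigma$ conditioned on $\mathcal E$. Order the pairs $e$, and let $p_e$ be the conditional probability that $\Sigma_e'=-1$ given the earlier entries of $\Sigma'$. Generate $\Sigma_e$ and $\Sigma'_e$ from one common fresh uniform variable. Given the past, they disagree with probability $\delta_e:=|p_e-\rho/2|$. Pinsker's inequality and the chain rule for relative entropy give $2\,\mathbf E\sum_e\delta_e^2\le K$.

Put $m_i:=\sum_{e\ni i}\delta_e$. Then $d_i-m_i$ is a sum of martingale differences, with second moment at most $\mathbf Em_i$. Hence $\mathbf Ed_i^2\le2\mathbf Em_i^2+2\mathbf Em_i\le1+3\mathbf Em_i^2$. The claim follows from $\sum_im_i^2\le2n\sum_e\delta_e^2$. ∎

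*Proof of Theorem 4.1(1).* Choose $h$ and $\zeta\le\varsigma h/8$ so small that Lemma 4.6 applies and $\log2+\Gamma\ge\gamma-\epsilon/4$ for large $n$.

Let $B:=\{\sigma:|a^{\mathsf T}\sigma|\le2\}$. Flipping the coordinates of any $\sigma$ in order takes $a^{\mathsf T}\sigma$ to its negative in steps of size at most $4$. This walk meets $B$, so $|B|\ge2^n/(n+1)$.

Call $\sigma\in B$ *good* if $z_i(W^\sigma)\ge h$ for all but at most $n^{1/4}$ indices. Put $Z:=\sum_{\sigma\text{ good}}\Psi(W^\sigma)$. For large $n$, we have $\psi\le n^{-3}$ on $(-\infty,h]$. So any $\sigma\in B$ that is not good satisfies $\Psi(W^\sigma)\le e^{-n^{1/4}}\tilde\Psi(W^\sigma)$.

Apply Lemma 4.4(2) to $\Psi$, to $\tilde\Psi$, and to $X\mapsto\Psi(X)\Psi(X^\tau)$ for each $\tau$. With Lemma 4.6, this gives

$$\mathbf EZ\ge2^ne^{n\Gamma-CL^6},\qquad\mathbf EZ^2\le4^ne^{2n\Gamma+CL^6}.$$

Since $\Psi\le1$, the Paley–Zygmund inequality shows that, with probability at least $e^{-CL^6}$, there are at least $e^{(\gamma-\epsilon/2)n}$ good vectors.

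Apply Lemma 4.7 to this event. By Markov's inequality, w.h.p. all but $n^{1/4}$ rows have $d_i\le\varsigma h\sqrt n/8$. In each such row, passing from $\Sigma'$ to $\Sigma$ changes $z_i(W^\sigma)$ by at most $h/2$, simultaneously for all $\sigma$. Hence w.h.p. there are at least $e^{(\gamma-\epsilon/2)n}$ vectors $\sigma\in B$ for which

$$J:=\{i:\ z_i(W^\sigma)<h/2\}\quad\text{has at most }2n^{1/4}\text{ elements}.$$

For each of them, choose $u$ as in Lemma 4.2. It differs from $(\sigma_ia_i)_i$ by $O(n^{1/4})$ in $\ell_1$-norm. So $\mathbf 1^{\mathsf T}u=O(n^{1/4})$, and by (10),

$$F_i\ge a_i\Big(\frac{\varsigma h\sqrt n}2-2\lambda-O(n^{1/4})\Big)\ge\frac{\varsigma h\sqrt n}{16}\qquad\text{for }i\notin J.$$

Equation (4) and $\|W\|=O(\sqrt n)$ give $\|F\|\le2\|Qu\|=O(n)$. The hypotheses of Lemma 4.2 on $\Omega$ hold w.h.p., by Hoeffding's inequality and the Wigner bound. Thus $u$ is a local minimizer, with the stated extra properties when $\lambda=0$. By (3) and (4),

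$$f_\lambda(u)-f_\lambda(a)=\tfrac12\big(a^{\mathsf T}Qa-u^{\mathsf T}Qu\big)=\tfrac\theta2\|a\|_1^2+O(n^{3/2}).$$

Each $u$ determines all but at most $2n^{1/4}$ coordinates of $\sigma$, so it arises from at most $e^{o(n)}$ vectors $\sigma$. This proves the count. ∎

*Proof of Theorem 4.1(2).* By (3) and $\Sigma_{ii}=1$, a local minimizer in the cube is a vertex $\sigma$ with $\sigma_i(\Sigma\sigma)_i>0$ for all $i$. Put $s:=\mathbf 1^{\mathsf T}\sigma$.

Suppose that $|s|\ge n^{2/3}$. By (10), each coordinate of the minority sign has $z_i(W^\sigma)\ge cn^{1/6}$. W.h.p. we have $\|z(W^\sigma)\|^2\le\|W\|^2=O(n)$ for all $\sigma$, so there are $O(n^{2/3})$ such coordinates. Only $e^{o(n)}$ vertices have this form.

Now fix $\sigma$ with $|s|<n^{2/3}$, and put $b:=\theta s/(\varsigma\sqrt n)$. For large $n$, local minimality implies $z_i(W^\sigma)+\sigma_ib\ge-h$ for all $i$. Hence $\prod_i\psi(z_i(W^\sigma)+\sigma_ib+4h)\ge1/2$. By Lemma 4.4(1) and the first moment computation in Lemma 4.6, this has probability at most

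$$e^{o(n)}\,\mathbf E\prod_iP(y+\sigma_ib+4h)\le e^{o(n)}\,\mathbf E\,P(y+4h)^{n-|s|}.$$

Here we paired opposite signs and used log-concavity and $P\le1$. The tangent bound and (13) show that the right side is at most

$$\exp\Big(n\max_t\{\log\Phi(t+2h)-t^2/2\}+o(n)\Big).$$

Take $h$ small, sum over $\sigma$, and apply Markov's inequality. ∎

The obstruction carries over to every fixed rank, even for a perfectly conditioned and maximally incoherent ground truth.

**Corollary 4.8.** *Fix $r\ge1$ and $\rho\in(0,1/2)$, and let $n=rm$. Let the columns of $U^\star\in\mathbb R^{n\times r}$ be the indicator vectors of $r$ disjoint blocks of size $m$. Corrupt $U^\star U^{\star\mathsf T}$ as in the random-sign model, with outlier magnitudes at least one. Then w.h.p. $U\mapsto\frac12\|UU^{\mathsf T}-M\|_1$ has spurious local minimizers in $\mathbb R^{n\times r}$ with at least $e^{(\gamma-o(1))n}$ distinct products $UU^{\mathsf T}$.*

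*Proof.* In each diagonal block, choose a sharp spurious minimizer from Theorem 4.1, and concatenate these into $\sigma\in\{\pm1\}^n$. Put $U:=\operatorname{diag}(\sigma)U^\star$. Its objective value exceeds that of $U^\star$, and the number of products $UU^{\mathsf T}$ is as claimed.

Consider the directional derivative at $U$ along $V$. Diagonal block $b$ contributes a positive amount unless $V_{ib}=0$ for all $i$ in that block. Two blocks $b\ne b'$ together contribute at least

$$\sum_{i\in b,\ j\in b'}(1-2\Omega_{ij})\,|x_i-x_j|,\qquad x_i:=\sigma_iV_{ib'},\quad x_j:=-\sigma_jV_{jb}.$$

A cut of the complete bipartite graph $K_{m,m}$ whose smaller side has $k\ge1$ vertices contains at least $km/2$ edges. By Hoeffding's inequality and a union bound, w.h.p. every such cut has more clean edges than corrupted ones. Integrating over the level sets of $x$ shows that the displayed sum is positive unless $x$ is constant.

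The directional derivative is therefore positive unless $V=UA$ with $A$ skew-symmetric. Every point near $U$ can be rotated to $U+V$, with $V$ small and orthogonal to all such $UA$. Since the objective is invariant under rotations, $U$ is a local minimizer. ∎

## 5 Revisiting the subgradient method

Consider the iteration $u_{k+1}\in u_k-\alpha_k\partial f_\lambda(u_k)$. For the outlier-free problem, Guan and So [14, Conjecture 4.5] conjectured almost sure convergence to $\pm u^\star$ under random initialization and small diminishing steps. We now settle the corresponding question with outliers in the two regimes above.

### 5.1 Failure without weight decay

Let $u$ be a sharp spurious minimizer of $f_0$ from Theorem 4.1. By weak convexity and sharpness, there are $r,c,C>0$ such that

$$g^{\mathsf T}(v-u)\ge c\|v-u\|\quad\text{and}\quad\|g\|\le C\qquad\text{whenever }\|v-u\|\le r,\ g\in\partial f_0(v).$$

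Let $\alpha_k\le\min\{r/(2C),\,cr/C^2\}$. An iterate within distance $r/2$ of $u$ moves by at most $r/2$. An iterate at distance between $r/2$ and $r$ does not move farther from $u$. So the ball of radius $r$ traps the method, and almost sure recovery fails for every initial distribution with full support.

### 5.2 Global convergence above the threshold

**Theorem 5.1.** *Suppose that Assumption 3.1 holds, $\lambda>\lambda_2(\Sigma)$, and $M$ has no zero entry. Let $0<\alpha_k\le1/(2n)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then, for almost every $u_0$, the iterates converge to $u^\star$ or to $-u^\star$.*

*Proof.* For $S\in\operatorname{Sign}(uu^{\mathsf T}-M)$, we have $u^{\mathsf T}Su\ge\|u\|_1^2-2\|M\|_1$ and $\|Su\|^2\le n\|u\|_1^2$. Since $\lambda<n$ by (A1), expanding the square gives

$$\|u_{k+1}\|^2\le(1-\alpha_k)\|u_k\|^2+4\alpha_k\|M\|_1.$$

Thus the iterates are bounded. For a locally Lipschitz semialgebraic function, every accumulation point of a bounded subgradient sequence with vanishing, nonsummable steps is stationary [3, 4]. The set of accumulation points is connected, because $u_{k+1}-u_k\to0$. By Theorem 3.2, the sequence converges to $0$ or to $\pm u^\star$.

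Near the origin, the iteration is $u_{k+1}=u_k+\alpha_kQu_k$. By (5), $Q$ has an eigenvector $v$ with positive eigenvalue, and $|v^{\mathsf T}u_k|$ does not decrease there. So convergence to $0$ forces $v^{\mathsf T}u_k=0$ for some $k$.

Off the null set on which some $u_iu_j$ equals $M_{ij}$, step $k$ applies one of finitely many linear maps. These maps are invertible, since $\alpha_k(n+\lambda)<1$. By induction on $k$, for almost every $u_0$ the iterates avoid both that null set and the hyperplane $v^\perp$. ∎

## 6 Concluding remarks and future works

The benign landscape of the plain $\ell_1$ formulation does not survive random outliers. Weight decay restores it up to the optimal corruption rate, and the second eigenvalue of the sign matrix says exactly when all nonzero spurious stationary points are gone.

Three questions remain open. First, Theorem 4.1 requires the entries of $u^\star$ to have nearly equal magnitudes. For a Gaussian ground truth, our results give spurious stationary points below the threshold, but not spurious local minima. Second, we have found the order $\sqrt n$, but not the constant, of the weight decay at which the last spurious local minimum disappears. Third, Lemma 3.3 is specific to rank one, and we do not know whether a spectral criterion exists in higher rank.
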